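\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\hat t_{\mathrm{fuse}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\avg}{avg}

\title{Self-supervised learning: Can a learned sensor cue be fused\\ as if it had been trained on ground truth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-supervised learning (SSL), a robot learns to predict a noisy primary sensor cue from a secondary cue. The most direct way to fuse the two is to use this prediction as the prior in Bayes' rule, although it describes the primary cue and not the target. In this article, it is determined when such fusion is guaranteed to improve on a primary cue with Gaussian noise. No assumption is made on the joint distribution of the target and the secondary cue. The answer depends on the dimension $d$ of the target. (i) For $d=1$, fusion is always strictly better. Up to universal constants, its gain equals that of Bayes-optimal fusion with a primary cue of $3/2$ times the variance. (ii) For every $d\ge2$, fusion can be worse. In the worst case it multiplies the expected squared error by $(\gamma+o(1))d$, where the constant $\gamma\in[0.036,0.097]$ is given by a variational formula. Subsequently, the scalar guarantee is carried over to nearest neighbor learning, and to a coordinate-wise fusion rule that is useful in every dimension.
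\end{abstract}

\section{Introduction}

A robot in an unknown environment rarely has access to ground truth, but it often has one sensor that it can trust. In \emph{Self-Supervised Learning} (SSL), the readings of this primary cue serve as training targets for a secondary cue. The car Stanley, for example, let a laser scanner teach a camera to recognize the road \cite{thrun}. After learning, the robot has two sources of information on the same quantity, and it may want to fuse them.

De Croon \cite{decroon} asked when this fusion is useful. The difficulty is that the robot never observes the target. It therefore has to let the primary cue stand in for the target, also when judging how reliable the secondary cue is. For a scalar, linear, Gaussian model, de Croon showed that a rule of this kind helps if the prior is strong or the secondary cue is accurate enough. More complex distributions and senses such as vision were left as open questions.

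Related work mostly concerns methods that correct the learned model for the noise in its training targets. Tweedie's formula recovers the Bayes-optimal estimate from the derivative of the density of the noisy readings \cite{robbins,torres}. Empirical Bayes methods with covariates \cite{ignatiadis} and blind-spot denoisers \cite{laine} fit a model for the clean target. Sharp bounds are known for the excess error of a fitted prior whose marginal density is close to the true one \cite{chenwu}. These results do not tell whether fusion helps if the correction is left out.

The uncorrected rule needs no deconvolution and no derivative estimate, and it occurs under several names. It is one step of Gaussian mean shift \cite{fukunaga} with the bandwidth set to the noise level. For small bandwidths, such a step is known to move probability toward regions of high density \cite{xiang}, which does not imply that it moves readings toward their targets. It is also the raw output of an ideal Noisier2Noise network when no extra noise is added to the test input, a way of using the network that was proposed as a heuristic \cite[Section 3.3]{moran}. Several questions arise. Can a multimodal or heavy-tailed environment make the rule harmful? How much does it gain? Is a prior that is merely too blurred not always harmless? To our knowledge, no answers are available that hold for all distributions.

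The \textbf{main contribution} of this article is to answer these questions for a primary cue with Gaussian noise and an arbitrary secondary cue (Section \ref{sec:theory}). It is proved that (1) for a scalar target, fusion always lowers the error, by between $1/3$ and $5/2$ times an explicit Fisher information (Theorem \ref{thm:scalar}), and (2) this guarantee fails in every dimension $d\ge2$, with a worst-case error ratio that is asymptotic to $\gamma d$ (Theorem \ref{thm:vector}). An additional contribution is the application of the scalar result to nearest neighbor learning and to depth maps (Section \ref{sec:cases}).

\section{Fusion for arbitrary distributions}\label{sec:theory}

\subsection{A general model for fusion in self-supervised learning}

The robot has to infer a target $t\in\R^d$ from a primary cue $x_g$ and a secondary cue $x_f$. The pair $(t,x_f)$ has an arbitrary distribution, unknown to the robot. The cue $x_f$ may for instance be an image. The primary cue is
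\[
x_g=t+z,\qquad z\sim\mathcal N(0,\Sigma)\ \text{ independent of }(t,x_f),
\]
with $\Sigma$ positive definite and known. For $d=1$ we write $\Sigma=\sigma_g^2$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, and that of $\mathcal N(0,sI)$ is $\phi_s$.

Given sufficient data, SSL provides the conditional density $f(\cdot\mid x_f)$ of $x_g$ given $x_f$. The robot treats it as the conditional density of $t$ and applies Bayes' rule:
\begin{equation}\label{eq:rule}
\tf=\frac{\int r\,\phi_\Sigma(x_g-r)f(r\mid x_f)\,dr}{\int\phi_\Sigma(x_g-r)f(r\mid x_f)\,dr}.
\end{equation}
In the minimal model of \cite{decroon}, this is an inverse-variance weighting of $x_g$ and $y_f=\E[x_g\mid x_f]$. It differs from the rule studied there in the variance assigned to $y_f$, which is here $\var(x_g\mid x_f)$ instead of $\var(y_f\mid x_g)$.

Using $x_g$ alone gives the expected squared error $\tr\Sigma$. To find the error of $\tf$, we condition on $x_f$ and denote the conditional law of $t$ by $G$. Eq.~\ref{eq:rule} commutes with invertible linear maps, so we first take $\Sigma=I$. Put
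\[
p_s=G*\phi_s,\qquad \ell_s=\log p_s.
\]
Then $f(\cdot\mid x_f)=p_1$, the denominator in Eq.~\ref{eq:rule} is $p_2(x_g)$, and
\begin{equation}\label{eq:score}
\tf=x_g+\nabla\ell_2(x_g),\qquad
\nabla\ell_2(x)=\frac{\int(t-x)\phi_2(x-t)\,G(dt)}{2p_2(x)}.
\end{equation}
The correction is square integrable, because $p_1\le2^{d/2}p_2$ and, by Jensen's inequality, $\int p_2|\nabla\ell_2|^2\le d/2$. Since $\E[z_1h(x_g)]=-\int h\,\partial_1p_1$ for $h\in L^2(p_1)$, the expected squared error in the first coordinate is
\begin{equation}\label{eq:error}
e(G)=1-2\int\partial_1p_1\,\partial_1\ell_2+\int p_1(\partial_1\ell_2)^2.
\end{equation}
The correction belongs to noise level $2$, while the data have noise level $1$. Even the sign of the middle term is therefore not evident.

\subsection{Proof that fusion is always useful for a scalar target}

Let $d=1$, let $\mathcal I(p)=\int(p')^2/p$ denote Fisher information, and put $J=\mathcal I(p_{3/2})$. We start with both noise levels equal to $3/2$, where the expression for the gain equals $J$. Then we move the levels apart to $1$ and $2$, and show that less than two thirds of the gain is lost on the way. Interpolation along the heat flow is a standard device \cite{bgl}. The step specific to our problem is Lemma \ref{lem:point}.

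\subsubsection{Expected squared error as the noise levels move apart}

For $0\le\tau\le\frac12$, put $a=\frac32-\tau$, $b=\frac32+\tau$, $\theta=b/a\in[1,2]$, and $\ell=\ell_b$. Primes denote derivatives in $x$. Define
\[
A(\tau)=\int p_a'\ell'=-\int p_a\ell'',\qquad B(\tau)=\int p_a(\ell')^2.
\]
Then $A(0)=B(0)=J$, and the gain is $1-e(G)=2A(\frac12)-B(\frac12)$.

For fixed $x$, let $\langle\cdot\rangle$ be the average over $t$ under the law $\phi_b(x-t)G(dt)/p_b(x)$. Put
\[
\xi=\frac{t-x}{\sqrt b},\qquad L=\langle\xi\rangle,\qquad V=\langle(\xi-L)^2\rangle,\qquad u=\frac{(\theta-1)\xi^2}{2}.
\]
Since $\phi_a(x-t)=\sqrt\theta\,e^{-u}\phi_b(x-t)$, differentiation gives
\begin{equation}\label{eq:moments}
\ell'=\frac L{\sqrt b},\quad
\ell''=\frac{V-1}b,\quad
\frac{p_a'}{p_b}=\frac{\theta^{3/2}}{\sqrt b}\langle\xi e^{-u}\rangle,\quad
\frac{p_a''}{p_b}=\frac{\theta^{3/2}}b\langle(\theta\xi^2-1)e^{-u}\rangle.
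\end{equation}

No moment condition on $G$ is needed. All derivatives of $\ell$ are polynomials in the moments of $\xi$, and $|p_a^{(j)}|\le C_jp_b\langle1+|\xi|^j\rangle$. By H\"older's inequality, each integrand below is bounded by $Cp_b\langle1+|\xi|^j\rangle\le C'p_3$ for some $j$, uniformly in $\tau$. The function $p_3$ is integrable and vanishes at infinity. This justifies differentiating under the integral and integrating by parts.

Let $\mathcal D=\partial_b-\frac12\partial_x^2$. The heat equation gives $\frac d{d\tau}\int p_ah_b=\int p_a\mathcal Dh_b$ and $\mathcal D\ell=\frac12(\ell')^2$. Hence
\[
\mathcal D\ell''=\tfrac12\big((\ell')^2\big)'',\qquad
\mathcal D\big((\ell')^2\big)=2(\ell')^2\ell''-(\ell'')^2.
\]
Integration by parts yields
\begin{equation}\label{eq:AB}
\frac{dA}{d\tau}=-\frac12\int p_a''(\ell')^2,\qquad
\frac{dB}{d\tau}=-\frac23\int p_a'(\ell')^3-\int p_a(\ell'')^2.
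\end{equation}
We drop the favorable term $\int p_a(\ell'')^2$ and insert Eq.~\ref{eq:moments}:
\begin{equation}\label{eq:loss}
\frac d{d\tau}(2A-B)\ge-\frac{\theta^{3/2}}{b^2}\int p_bL^2\Big\langle e^{-u}\big(\theta\xi^2-1-\tfrac23L\xi\big)\Big\rangle.
\end{equation}

\subsubsection{Bounding the loss}

The average in Eq.~\ref{eq:loss} has no pointwise bound that is uniform in $G$ and $\tau$. However, $\int(p_b(\ell')^3)'=0$ gives the classical identity
\begin{equation}\label{eq:null}
\int p_bL^2\big(3(V-1)+L^2\big)=0.
\end{equation}
So it suffices to bound the average by a constant plus a multiple of $3(V-1)+L^2$.

\begin{lemma}\label{lem:point}
For $\theta\in[1,2]$, real $\xi$ and $L$, and $u=(\theta-1)\xi^2/2$,
\[
e^{-u}\big(\theta\xi^2-1-\tfrac23L\xi\big)\le(\xi-L)^2+\tfrac12\xi^2-0.15.
\]
\end{lemma}

\begin{proof}
Write $-L\xi=-\xi^2+\xi(\xi-L)$, and use
\[
\tfrac23\xi e^{-u}(\xi-L)\le(\xi-L)^2+\tfrac19\xi^2e^{-2u},\qquad
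(\theta-\tfrac23)\xi^2=2u+\tfrac13\xi^2.
\]
The left-hand side of the lemma minus $(\xi-L)^2+\frac12\xi^2$ is then at most
\[
e^{-u}(2u-1)+\tfrac13\xi^2\big(e^{-u}+\tfrac13e^{-2u}-\tfrac32\big).
\]
The last bracket is negative, and $\xi^2\ge2u$ because $\theta\le2$. So this expression is at most
\[
w(u)-u+\tfrac29ue^{-2u},\qquad w(u)=e^{-u}\big(\tfrac83u-1\big).
\]
The function $w$ is concave on $[0,19/8]$ and decreasing beyond $11/8$. Its tangent at $\log2$ is increasing, and therefore lies above $w$ on all of $[0,\infty)$. This tangent has slope $0.909\ldots$ and intercept $-0.205\ldots$, so $w(u)-u\le-0.2$. Finally, $\frac29ue^{-2u}\le1/(9e)<0.05$.
\end{proof}

By the lemma, the average in Eq.~\ref{eq:loss} is at most
\[
V+\tfrac12(V+L^2)-0.15=1.35+\tfrac12\big(3(V-1)+L^2\big).
\]
Eq.~\ref{eq:null} removes the last term. Moreover, $\int p_bL^2=b\,\mathcal I(p_b)\le bJ$, because convolution does not increase Fisher information. This proves the first of the two bounds
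\begin{equation}\label{eq:rates}
\frac d{d\tau}(2A-B)\ge-1.35\,\frac{b^{1/2}}{a^{3/2}}\,J,\qquad
\frac d{d\tau}(2A)\le\frac{b^{1/2}}{a^{3/2}}\,J.
\end{equation}
The second follows from Eq.~\ref{eq:AB}, since $-p_a''\le\theta^{3/2}p_b/b$ by Eq.~\ref{eq:moments}. Next,
\[
\kappa=\int_0^{1/2}\frac{b^{1/2}}{a^{3/2}}\,d\tau
=\left[-2\sqrt{\frac{3-a}a}-2\arcsin\sqrt{\frac a3}\,\right]_{a=1}^{3/2}<0.489.
\]
Integrating Eq.~\ref{eq:rates} and using $B\ge0$, we arrive at
\[
\tfrac13J\le(1-1.35\kappa)J\le1-e(G)\le(2+\kappa)J\le\tfrac52J.
\]

\subsubsection{How much better fusion is than $x_g$ alone}

A probability density on $\R$ is not constant, so $J>0$. The Cram\'er--Rao inequality also gives $J\ge1/(\var(G)+\frac32)$. Restoring the scale $\sigma_g$ and averaging over $x_f$ completes the proof of the following result.

\begin{theorem}\label{thm:scalar}
Let $d=1$, let $(t,x_f)$ have any distribution, and let $G_{x_f}$ be the law of $t$ given $x_f$. Then
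\[
\tfrac13\mathcal J\le\sigma_g^2-\E[(\tf-t)^2]\le\tfrac52\mathcal J,
\qquad
\mathcal J=\sigma_g^4\,\E\big[\mathcal I(G_{x_f}*\phi_{3\sigma_g^2/2})\big]>0.
\]
Furthermore, $\mathcal J\ge\E\big[\sigma_g^4/(\var(t\mid x_f)+\frac32\sigma_g^2)\big]$. The same statements hold conditionally on $x_f$.
\end{theorem}

By Brown's identity \cite{brown}, Bayes-optimal fusion with a primary cue of variance $s$ gains $s^2\E[\mathcal I(G_{x_f}*\phi_s)]$. Up to constants, the uncorrected rule thus gains as much as the optimal rule does at $s=\frac32\sigma_g^2$. It can also be compared with the best rule that is affine in $x_g$ and knows the true mean and variance of $t$ for every $x_f$. That rule gains $\E[\sigma_g^4/(\var(t\mid x_f)+\sigma_g^2)]$, and Eq.~\ref{eq:rule} always obtains at least $2/9$ of this.

The learner need not extract all information from $x_f$. Suppose that its output $F$ is only calibrated, meaning that the law of $x_g$ given $F$ is $F$. Then the theorem applies with $F$ in the role of $x_f$.

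\subsubsection{Verification in the minimal model}

In the model of \cite{decroon}, $t\sim\mathcal N(0,\sigma_t^2)$ and $x_f\sim\mathcal N(t,\sigma_f^2)$. Hence $G$ is Gaussian with variance $v=\sigma_t^2\sigma_f^2/(\sigma_t^2+\sigma_f^2)$. For $\sigma_g=1$, Eq.~\ref{eq:error} gives the gain $(v+3)/(v+2)^2$. This lies between $J$ and $\frac98J$, in agreement with the theorem. Table \ref{tab:minimal} evaluates the four instances of \cite{decroon}. Eq.~\ref{eq:rule} is the more cautious of the two rules. It gains less in the favorable instances, and it still gains in the instance where the other rule is harmful.

\begin{table}[ht]
\centering
\caption{Expected squared errors, from the closed-form expressions.}\label{tab:minimal}
\begin{tabular}{|ccc|c|c|c|}
\hline
$\sigma_t^2$&$\sigma_g^2$&$\sigma_f^2$&Primary&Rule of \cite{decroon}&Eq.~\ref{eq:rule}\\
\hline
6.25&1&1&1&0.49&0.53\\
6.25&1&16&1&1.15&0.82\\
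0.25&1&1&1&0.18&0.34\\
0.25&1&100&1&0.25&0.36\\
\hline
\end{tabular}
\end{table}

\subsection{Proof that fusion can be harmful for a vector target}

Here we study the worst-case ratio
\[
R(d)=\sup\frac{\E|\tf-t|^2}{\tr\Sigma},
\]
taken over all $\Sigma$ and all distributions of $(t,x_f)$. The supremum restricted to $\Sigma=\sigma_g^2I$ is denoted by $R_{\mathrm{iso}}(d)$.

We have $R(d)=\sup_Ge(G)$. Indeed, in the eigenbasis of $\Sigma$ the ratio is a weighted average of errors of the form $e(G)$. Conversely, take $x_f$ constant and rescale the last $d-1$ coordinates by a factor that tends to zero. The ratio then tends to $e(G)$. Appending an independent coordinate leaves $e(G)$ unchanged, so $R(d)$ is nondecreasing.

Two constructions below use a ripple on a wide Gaussian. With $\omega_s=S/(S+s)$, Gaussian conditioning gives
\begin{equation}\label{eq:ripple}
\big((\phi_S\cos(k\,\cdot))*\phi_s\big)(x)=\phi_{S+s}(x)\,e^{-k^2s\omega_s/2}\cos(k\omega_sx).
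\end{equation}
If $x\sim\mathcal N(0,S+1)$ and $S\to\infty$, then $x/S$ and $(1-\omega_s)x$ tend to zero in $L^2$, while $x$ modulo $2\pi$ becomes uniform. In this limit, derivatives of the Gaussian envelope drop out and expectations become averages over a period, written $\avg$.

\subsubsection{Harm in two dimensions}

Denote the coordinates by $(x,y)$. For the second coordinate, define the measures
\[
G^0=(1-2\rho)\delta_0+\rho\delta_6+\rho\delta_7,\qquad
H=e^{-108/16}\delta_6-e^{-147/16}\delta_7,
\]
and put $g_s=G^0*\phi_s$ and $h_s=H*\phi_s$. A Gaussian integral gives
\[
\int\frac{\phi_1(y-r)\phi_2(y-s)}{\phi_2(y)}\,dy=e^{rs/2-s^2/8}.
\]
Since $g_2\ge(1-2\rho)\phi_2$, dominated convergence shows that
\[
\lim_{\rho\to0}\int\frac{h_1h_2}{g_2}=2-e^{9/16}-e^{-17/16}<-0.1.
\]
Fix $\rho>0$ for which the integral is negative. For $\epsilon>0$ with $\epsilon|H|\le G^0/2$, let
\[
G(dx,dy)\propto\phi_S(x)\,dx\,\big(G^0+\epsilon\cos(x)H\big)(dy).
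\]
The normalizing constant tends to $1$ as $S\to\infty$. Put $U_s=g_s(y)+\epsilon e^{-s/2}h_s(y)\cos x$. The functions $U_1/g_1$, $\partial_xU_1/g_1$ and $\partial_xU_2/U_2$ are bounded, uniformly also for their versions at finite $S$. Eqs.~\ref{eq:error} and \ref{eq:ripple} therefore give
\begin{align*}
\lim_{S\to\infty}\big(1-e(G)\big)
&=\int\avg\left[2\,\frac{\partial_xU_1\,\partial_xU_2}{U_2}-U_1\Big(\frac{\partial_xU_2}{U_2}\Big)^2\right]dy\\
&\le\epsilon^2e^{-3/2}\int\frac{h_1h_2}{g_2}+O(\epsilon^3).
\end{align*}
This is negative for small $\epsilon$. Hence $R(2)>1$.

\subsubsection{An upper bound on the harm}

The learned density contains the sensor noise, and Bayes' rule adds that noise again. The robot thus expects its readings to follow $p_2$, whereas they follow $p_1$. As a result, a wrong target distribution $Q$ can appear to explain the readings better than $G$ does. For probability measures $G,Q$ on $\R^m$, we measure this by
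\begin{equation}\label{eq:gamma}
\Lambda(G,Q)=\int p_1\log\frac{q_2}{p_2},\quad q_2=Q*\phi_2,
\qquad\qquad
\gamma=\sup_{m\ge1}\ \sup_{G,Q}\frac{\Lambda(G,Q)}m.
\end{equation}
With $D$ the Kullback--Leibler divergence, convexity of $D$ gives
\[
\Lambda(G,Q)=D(p_1\|p_2)-D(p_1\|q_2)\le D(\phi_1\|\phi_2)=\tfrac m2\big(\log2-\tfrac12\big)<0.097\,m.
\]
On the other hand,
\begin{equation}\label{eq:pair}
\Lambda\big(\mathcal N(0,1),\delta_0\big)=\tfrac12\log\tfrac32-\tfrac16>0.036.
\end{equation}
So $0.036\le\gamma\le0.097$.

Now let $G$ be any law on $\R^d$. By Eq.~\ref{eq:score} and Jensen's inequality,
\[
\frac{p_2(x+h)}{p_2(x)}\ge\exp\big(h\cdot\nabla\ell_2(x)-|h|^2/4\big).
\]
Let the first $j$ coordinates of $h$ be independent $\mathcal N(0,2\alpha)$ variables, and let the others be zero. Take for $Q$ the convolution of $G$ with the law of $h$. Averaging over $h$ gives
\[
\frac{q_2}{p_2}\ge(1+\alpha)^{-j/2}\exp\Big(\frac\alpha{1+\alpha}\sum_{i\le j}(\partial_i\ell_2)^2\Big).
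\]
We take logarithms, integrate against $p_1$, and use $\Lambda(G,Q)\le\gamma d$:
\begin{equation}\label{eq:upper}
\sum_{i\le j}\int p_1(\partial_i\ell_2)^2\le\Big(1+\frac1\alpha\Big)\Big(\gamma d+\frac j2\log(1+\alpha)\Big).
\end{equation}
For $j=1$ and $\alpha=d$, the right-hand side is $\gamma d+O(\log d)$. The triangle inequality applied to $z_1+\partial_1\ell_2(x_g)$ then gives $R(d)\le\gamma d+O(\sqrt d)$. For $j=d$ and $\alpha=1$, the right-hand side is less than $d$, which gives $R_{\mathrm{iso}}(d)\le4$.

\subsubsection{A matching lower bound}\label{sec:lower}

Take any pair $G,Q$ on $\R^m$ with $\Lambda=\Lambda(G,Q)>0$, and any $\rho\in(0,1)$. In dimension $1+nm$, give the target the law
\[
P=(1-\rho)\,\delta_0\otimes G^{\otimes n}+\rho\,\delta_h\otimes Q^{\otimes n},\qquad h^2=4(1-\rho)n\Lambda.
\]
Let $\pi(x)$ be the share of the second component in $(P*\phi_2)(x)$, where $x=(x_1,x^{(1)},\dots,x^{(n)})$. Then
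\[
\log\frac\pi{1-\pi}=\log\frac\rho{1-\rho}+\frac{hx_1}2-\frac{h^2}4+\sum_{i=1}^n\log\frac{q_2(x^{(i)})}{p_2(x^{(i)})}.
\]
Suppose that the target comes from the \emph{first} component. Then $x_1\sim\mathcal N(0,1)$, and the $x^{(i)}$ are independent with density $p_1$. By the law of large numbers, the log odds divided by $n$ tend to $\rho\Lambda>0$. Hence $\pi\to1$ in probability.

By Eq.~\ref{eq:score}, the first coordinate of $\tf$ is $(x_1+\pi h)/2$, while that of $t$ is zero. The squared error in this coordinate, divided by $n$, thus tends in probability to $(1-\rho)\Lambda$. Fatou's lemma gives $\liminf_n e(P)/n\ge(1-\rho)^2\Lambda$. Since $R$ is nondecreasing and $\rho,m,G,Q$ were arbitrary, $\liminf_dR(d)/d\ge\gamma$.

\subsubsection{Harm with equal noise in all coordinates}

For a pair $G,Q$ on $\R^m$, let
\[
r(G,Q)=\E|x_g+\nabla\log q_2(x_g)-t|^2,\qquad t\sim G,
\]
be the error when the rule belonging to $Q$ is used. Both $\Lambda$ and $r$ are additive under products. We first construct a pair with $\Lambda>0$ and $m<r<\infty$, from two kinds of coordinates.

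The first kind is the pair of Eq.~\ref{eq:pair}. Its estimate is $x_g/2$, so $r=\frac12$. The second kind has $G=\mathcal N(0,S)$ and $Q(dt)\propto(1+\cos3t)\phi_S(t)\,dt$. Put $\eta=e^{-9}$. By Eq.~\ref{eq:ripple}, as $S\to\infty$,
\[
\Lambda\to\avg\log(1+\eta\cos3x)>-0.26\,\eta^2,\qquad
r\to1+\avg\frac{9\eta^2\sin^23x}{(1+\eta\cos3x)^2}>1+4.4\,\eta^2.
\]
The cross term in $r$ vanishes in the limit because $p_1'/p_1=-x/(S+1)$. Fix $S$ for which both inequalities hold. Combine one coordinate of the first kind with $\lfloor0.13/\eta^2\rfloor$ of the second. The resulting pair satisfies
\[
\Lambda>0.036-0.26\cdot0.13>0,\qquad r-m>-\tfrac12+4.4(0.13-\eta^2)>0.
\]

Now give the target the law $(1-\rho)G^{\otimes n}+\rho Q^{\otimes n}$. The fused estimate is $\pi\hat t_Q+(1-\pi)\hat t_G$, where $\hat t_Q$ and $\hat t_G$ are the rules of the two components. Under the first component, $\pi\to1$ as before. Also $|\hat t_Q-t|^2/n\to r$ in probability, and $|\hat t_G-t|^2/n$ is bounded in probability. Hence $|\tf-t|^2/n\to r$ in probability. We apply Fatou's lemma, append fewer than $m$ independent coordinates to reach a given $d$, and let $\rho\to0$. This gives $\liminf_dR_{\mathrm{iso}}(d)\ge r/m>1$.

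\subsubsection{When fusion is worse than $x_g$ alone}

Together with Theorem \ref{thm:scalar}, the preceding steps prove the following.

\begin{theorem}\label{thm:vector}
\begin{enumerate}
\item[(i)] The inequality $\E|\tf-t|^2\le\E|x_g-t|^2$ holds for all $\Sigma$ and all distributions of $(t,x_f)$ if and only if $d=1$.
\item[(ii)] $\lim_{d\to\infty}R(d)/d=\gamma$, where $\gamma\in[0.036,0.097]$ is defined in Eq.~\ref{eq:gamma}.
\item[(iii)] $R_{\mathrm{iso}}(d)\le4$ for all $d$, and $\liminf_{d\to\infty}R_{\mathrm{iso}}(d)>1$.
\end{enumerate}
\end{theorem}

The excess errors in our examples for (i) and (iii) are very small, but the effect in (ii) is large. It can be understood from Section \ref{sec:lower} with the pair of Eq.~\ref{eq:pair}. Suppose that a robot nearly always sees rough terrain, and very occasionally a flat floor with one tall obstacle. Because it counts the sensor noise twice, it attributes the roughness to noise. It concludes that it is looking at the flat floor, and places an obstacle in its estimate. This happens on nearly all rough scenes, however rare the flat floor is, once $d$ is large enough.

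\section{Case studies: Fusion rules that keep a guarantee}\label{sec:cases}

\subsection{Height estimation with nearest neighbors}

The drone in \cite{decroon} learns its secondary cue with a nearest neighbor method. Eq.~\ref{eq:rule} can be implemented in the same way. Let $d=1$, let $x_f$ lie in a Euclidean space, and let $(x_{g,i},x_{f,i})$, $i\le n$, be independent training pairs. For a new, independent observation, give weight $w_i=1/k$ to the $k$ nearest neighbors of $x_f$, with tied points sharing their weight. Put
\[
\hat t_n=\frac{\sum_iw_i\,x_{g,i}\,\phi_\Sigma(x_g-x_{g,i})}{\sum_iw_i\,\phi_\Sigma(x_g-x_{g,i})}.
\]

\begin{corollary}
If $\E t^2<\infty$, $k\to\infty$ and $k/n\to0$, then $\lim_n\E[(\hat t_n-t)^2]\le\sigma_g^2-\mathcal J/3<\sigma_g^2$.
\end{corollary}

\begin{proof}
Stone's theorem \cite{stone} states that $\sum_iw_ih(x_{g,i})\to\E[h(x_g)\mid x_f]$ in $L^1$ whenever $\E|h(x_g)|<\infty$. For fixed $x$, apply it to $h(r)=\phi_\Sigma(x-r)$ and $h(r)=(r-x)\phi_\Sigma(x-r)$. These functions are bounded uniformly in $x$. The conditional density of $x_g$ given $x_f$ and the training set is also bounded. Dominated convergence on bounded intervals of $x$ therefore shows that both averages converge in probability when evaluated at $x=x_g$. The limit of the denominator is positive, so $\hat t_n\to\tf$ in probability.

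The Gaussian weights decrease with $|x_{g,i}-x_g|$. Jensen's inequality and Chebyshev's sum inequality thus give
\[
(\hat t_n-x_g)^2\le\sum_iw_i(x_{g,i}-x_g)^2\le2x_g^2+2\sum_iw_ix_{g,i}^2.
\]
The right-hand side converges in $L^1$ by Stone's theorem, and is therefore uniformly integrable. Hence $\hat t_n\to\tf$ in $L^2$, and Theorem \ref{thm:scalar} applies.
\end{proof}

\subsection{Depth maps}

Theorem \ref{thm:vector} warns against fusing a whole depth map at once. However, Theorem \ref{thm:scalar} allows any secondary cue, including the primary readings of the other pixels. This is the blind-spot arrangement of \cite{batson,laine}, used here without a noise correction.

\begin{corollary}
Choose orthonormal coordinates in which $\Sigma$ is diagonal. Estimate each $t_i$ by the scalar rule of Eq.~\ref{eq:rule}, with $x_f$ and the other coordinates of $x_g$ as the secondary cue. For every $d$ and every distribution of $(t,x_f)$, the expected squared error of each coordinate $i$ is strictly less than $\Sigma_{ii}$.
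\end{corollary}

\begin{proof}
The noise $z_i$ is independent of $(t,x_f,(z_j)_{j\ne i})$, so Theorem \ref{thm:scalar} applies.
\end{proof}

\subsection{A primary cue with non-Gaussian noise}

Theorem \ref{thm:scalar} does need an assumption on the noise. Let $z$ take the values $-1,0,1$ with probabilities $0.45,0.1,0.45$, let $t$ be uniform on $\{0,3\}$, and let $x_f$ be constant. The analogue of Eq.~\ref{eq:rule} maps the readings $-1,0,1$ to $-\frac12,0,\frac{20}{13}$. By symmetry, its error is $0.45(\frac14+\frac{400}{169})>1.17$, against $0.9$ for the primary cue.

A remedy follows from the symmetry argument of Moran et al.\ \cite{moran}, which we include for completeness. Let $z$ have any known law with mean zero and covariance $\Sigma$, and let the robot draw an independent copy $z'$. Applied to the reading $x_g+z'$, the fusion rule subtracts $\Psi=\E[z'\mid x_g+z',x_f]$. By symmetry, also $\Psi=\E[z\mid x_g+z',x_f]$, so $\E[z\cdot\Psi]=\E|\Psi|^2$. Subtracting this correction from the original reading gives
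\[
\E|x_g-\Psi-t|^2=\tr\Sigma-\E|\Psi|^2\le\tr\Sigma
\]
in every dimension. Averaging the correction over $z'$ can only lower the error further.

\section{Conclusions}

In this article, it was determined when a cue learned from a sensor with Gaussian noise can be fused with that sensor as if it had been learned from ground truth. For a scalar target, this is useful in every environment and with every secondary cue, and the gain is known up to a universal factor. For a vector target, the guarantee fails from two dimensions onward, and the worst-case error ratio grows as $\gamma d$. Fusing one coordinate at a time restores the guarantee.

Some questions remain. The constants $1/3$ and $5/2$ were not optimized, and no closed form for $\gamma$ was obtained. It is also open for which non-Gaussian noise laws the scalar guarantee holds. Finally, the harmful environments above were constructed for the proof. Experiments would have to show how often the same mechanism occurs with learned models of real depth maps.

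\begin{thebibliography}{99}
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{batson} J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. arXiv:1901.11365, 2019.
\bibitem{brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42:855--903, 1971.
\bibitem{chenwu} J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
\bibitem{decroon} G. C. H. E. de Croon. Self-supervised learning: When is fusion of the primary and secondary sensor cue useful? arXiv:1709.08126, 2017.
\bibitem{fukunaga} K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Transactions on Information Theory}, 21:32--40, 1975.
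\bibitem{ignatiadis} N. Ignatiadis and S. Wager. Covariate-powered empirical Bayes estimation. In \emph{NeurIPS}, 2019.
\bibitem{laine} S. Laine, T. Karras, J. Lehtinen, and T. Aila. High-quality self-supervised deep image denoising. arXiv:1901.10277, 2019.
\bibitem{moran} N. Moran, D. Schmidt, Y. Zhong, and P. Coady. Noisier2Noise: Learning to denoise from unpaired noisy data. arXiv:1910.11908, 2019.
\bibitem{robbins} H. Robbins. An empirical Bayes approach to statistics. In \emph{Proceedings of the Third Berkeley Symposium}, volume 1, pages 157--163, 1956.
\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620, 1977.
\bibitem{thrun} S. Thrun et al. Stanley: The robot that won the DARPA Grand Challenge. \emph{Journal of Field Robotics}, 23:661--692, 2006.
\bibitem{torres} S. Torres. Tweedie calculus. arXiv:2604.14486, 2026.
\bibitem{xiang} Y. Xiang and Y.-C. Chen. Statistical inference using mean shift denoising. arXiv:1610.03927, 2016.
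\end{thebibliography}

\end{document}
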